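# Shape Recovery by Two-Parameter Selection of Principal Curves under Small Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** – The least-squares risk of a curve can be made small by filling space, so a bound on this risk does not say whether the shape of the data has been found. We consider observations spread along a rectifiable curve, with a density bounded above and below, and perturbed by small rotation-invariant noise. For bounded noise and large enough samples, we penalize the empirical risk linearly in the length and in the number of segments. We prove that, after centering and up to an explicit remainder, this criterion is equivalent to a geometric loss plus a complexity term, simultaneously for all polygonal lines. An oracle inequality for the shape follows, with no smoothness or reach assumption. For Gaussian noise of unknown level $\tau\in[\ln^2n/n,1/\ln^2n]$, the selected curve attains, up to logarithms, the minimax rate $\tau^3+(\tau^2/n)^{4/5}$ over a class of curves with bounded turn that allows corners and transversal crossings. In a polynomial range of noise levels, and for a large enough bound on the turn, least squares constrained by length alone, by number of segments alone or by turn alone misses this rate by a power of $n$, however it is tuned.

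**Index terms** – Principal curves, parameter selection, curve estimation, oracle inequality, minimax rate, bounded turn.

*2020 Mathematics Subject Classification:* 62G05, 62G08, 62C20.

## 1 Introduction

### 1.1 Principal curves and their parameters

Principal curves were introduced by Hastie and Stuetzle [15] as one-dimensional summaries of a sample $X_1,\dots,X_n$ in $\mathbb R^d$. Write $d_f(x)$ for the distance from $x$ to the image of a curve $f$. Kégl, Krzyżak, Linder and Zeger [17] minimize
$$\Delta_n(f)=\frac1n\sum_{i=1}^n d_f(X_i)^2$$
over polygonal lines with $k$ segments and length at most $\ell$. Sandilya and Kulkarni [22] bound the turn by $\kappa$ instead of bounding the length.

These parameters are hard to choose. Lengthening a curve lets it come closer to future observations as well as to past ones, which defeats cross-validation (see also Duchamp and Stuetzle [8]). Biau and Fischer [4] proposed to select them by penalization, in the spirit of Barron, Birgé and Massart [3]. With a penalty of order $(\sqrt k+\ell)/\sqrt n$, they obtained an oracle inequality for $\mathbb E\,d_f(X)^2$, relative to the best curve of a prespecified length. Their experiments pursue a further goal, which is to recover the curve that generated the data, including the loops and angles of handwritten digits. Their inequality does not address this goal, since the best curve of a generous length winds through the noise.

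Other selection rules are due to Fischer [11] and to Gerber and Whitaker [13]. Lu and Slepčev [20] study the length-penalized criterion. Kirov and Slepčev [18] show that a straight line is linearly unstable for it unless the penalty exceeds a multiple of the noise variance. Closest to our purpose, Delattre and Fischer [5] select the length so as to estimate a rectifiable curve consistently under very general vanishing noise (see also [6] on rates). They point out that their theorem does not guarantee recovery of the true length. In filament and manifold estimation, rates under noise typically require a positive reach, which excludes corners and crossings (Genovese, Perone-Pacifico, Verdinelli and Wasserman [12], Fefferman, Ivanov, Kurylev, Lassas and Narayanan [10], Li and Yao [19]). Aamari and Berenfeld [1] treat samples drawn on intersecting smooth pieces.

### 1.2 Recovering the generative curve

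Fix $d\ge2$ and $b\ge2$. All curves are rectifiable and defined on compact intervals. We write $\mathscr L(f)$ for the length of $f$ and $\int_f$ for the arc-length integral along $f$, with multiplicity. The observations are independent copies of
$$X=g(T)+\xi. \tag{1}$$
Here $g:[0,L]\to\mathbb R^d$ is an unknown curve parameterized by arc length, and $T$ has an unknown density $p$ on $[0,L]$ with $1/b\le p\le b$. In particular $1/b\le L\le b$. The noise $\xi$ is independent of $T$, and its law is invariant under orthogonal maps.

At noise level $\sigma$, we measure the error of a curve $f$ by
$$D_\sigma(f,g)=\int_g d_f^2+\int_f(d_g\wedge\sigma)^2+\sigma^2\,|\mathscr L(f)-L|. \tag{2}$$
The first term charges the parts of $g$ that are missed. The second charges the spurious parts of $f$, and the third charges small zigzags and repeated passages. The relation $D_\sigma=o(\sigma^2)$ means that $g$ is located, in mean square, more precisely than the noise level, and that its length is recovered.

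Section 2 proves an oracle inequality for this loss, valid for every $g$, when $|\xi|\le\sigma$, $\sigma$ is small and $n\sigma/\ln n$ is large. The penalty has the form $\sigma^2(c_1\ell+c_2k\ln n/n)$. Section 3 calibrates it from the data for small Gaussian noise. The resulting estimate is minimax, up to logarithms, over curves with bounded turn whose near self-contacts are controlled. Section 4 shows that, in a range of noise levels, none of the three constraints achieves this when used alone. Proofs are given in Section 5.

## 2 Generative curves with finite length

We first measure how far $g$ is from a single straight strand at scale $r>0$. Call $t\in[0,L]$ *$r$-crowded* if $|g(s)-g(t)|<2r$ for some $s$ with $|s-t|>4r$. Set $\alpha_r(t)=1$ if $t$ is $r$-crowded or $t\notin[4r,L-4r]$. Otherwise, set
$$\alpha_r(t)=1-\frac{|g(t+4r)-g(t-4r)|}{8r}.$$
The quantity
$$A_g(r)=\int_0^L\alpha_r(t)\,dt$$
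is in the spirit of the flatness numbers of Jones [16]. An endpoint, a corner or a transversal crossing contributes $O(r)$ to it, and a smooth isolated arc contributes $O(r^2)$.

Let $W=|\xi|^2-\langle\xi,g'(T)\rangle^2$ be the squared normal component of the noise. The following proposition is the geometric core of the paper. It says that what a curve gains by fitting the noise is paid for in length.

**Proposition 2.1.** *There exist positive constants $R\ge128$, $c_1$ and $C$, depending only on $b$, with the following property. Assume that $|\xi|\le\sigma\le1/(8bR)$ in model (1). For a curve $f$, put*
$$\rho_f=(d_f\wedge R\sigma/16)^2,\qquad Z_f=\rho_f(X)-W,$$
*and let $D'(f)$ be the loss (2) with $d_f^2$ replaced by $\rho_f$. Then, with $A=A_g(R\sigma)$, every curve $f$ satisfies*
$$C^{-1}D'(f)-C\sigma^2A\le \mathbb EZ_f+c_1\sigma^2(\mathscr L(f)-L)\le C\big(D'(f)+\sigma^2A\big)$$
*and*
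$$\mathbb EZ_f^2\le C\sigma^2\big(D'(f)+\sigma^2A\big).$$

For a polygonal line $f$ with $k(f)\ge1$ segments, define
$$\operatorname{crit}_\sigma(f)=\Delta_n(f)+\sigma^2\Big(c_1\mathscr L(f)+c_2\frac{k(f)\ln n}{n}\Big),\qquad \mathcal E(f)=D_\sigma(f,g)+\sigma^2\frac{k(f)\ln n}{n}.$$

**Theorem 2.1.** *Let $R$ and $c_1$ be as above. There exist positive constants $c_2$ and $C$, depending only on $b$ and $d$, with the following property. Assume that $n\ge2$, $|\xi|\le\sigma$ and $C\ln n/n\le\sigma\le1/C$ in model (1). Then, with probability at least $1-n^{-2}$, all polygonal lines $f$ satisfy*
$$C^{-1}\mathcal E(f)-C\sigma^2A_g(R\sigma)\le \operatorname{crit}_\sigma(f)-B_n\le C\,\mathcal E(f)+C\sigma^2A_g(R\sigma),$$
*where $B_n=\frac1n\sum_iW_i+c_1\sigma^2L$ does not depend on $f$.*

Applying the left inequality to a minimizer and the right one to any competitor gives the oracle inequality.

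**Theorem 2.2.** *Under the assumptions of Theorem 2.1, and on the same event, let $\mathcal F$ be any family of polygonal lines, possibly depending on the data. Every minimizer $\tilde f$ of $\operatorname{crit}_\sigma$ over $\mathcal F$ satisfies*
$$D_\sigma(\tilde f,g)\le\mathcal E(\tilde f)\le C\inf_{f\in\mathcal F}\Big[D_\sigma(f,g)+\sigma^2\frac{k(f)\ln n}{n}\Big]+C\sigma^2A_g(R\sigma),$$
*where $C$ depends only on $b$ and $d$.*

We make three comments.

First, when $\mathcal F$ contains all polygonal lines, a minimizer exists by compactness. It is obtained by computing the least-squares line for each pair $(k,\ell)$ and selecting the pair by penalization. This is the scheme of [4], with free vertices and a different penalty.

Second, the two terms of the penalty have different roles. The term in $k$ pays for sampling fluctuations. The term in $\ell$ does not vanish with $n$, because fitting the noise is profitable even for the true distribution. Its order agrees with the local stability threshold of [18].

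Third, $\mathcal F$ may be a list of outputs of heuristic algorithms, run on the same sample. The criterion then picks an output that is as good as the best one, up to the constant and the remainder. Neither sample splitting nor global optimization is needed for this. The constants given by our proof are, however, far from sharp.

The theorem gives recovery with no regularity at all, provided that $g$ does not retrace a portion of positive length. Below, $\mathcal H^1$ is the one-dimensional Hausdorff measure.

**Corollary 2.1.** *Fix $g$ with $\mathcal H^1(\operatorname{Im}g)=L$. Assume that $|\xi|\le\sigma_n$ in model (1), where $\sigma_n\to0$ and $n\sigma_n/\ln n\to\infty$. If $\tilde f$ minimizes $\operatorname{crit}_{\sigma_n}$ over all polygonal lines, then $D_{\sigma_n}(\tilde f,g)/\sigma_n^2\to0$ in probability. In particular, $\mathscr L(\tilde f)\to L$ in probability.*

## 3 Generative curves with bounded turn

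The turn of a curve is the supremum, over inscribed polygonal lines, of the sum of the angles between consecutive segments (Alexandrov and Reshetnyak [2]). For $K>0$ and $M\ge0$, let $\mathcal G(K,M)$ be the set of pairs $(g,p)$ as in (1) such that:

- the turn of $g$ is at most $K$;
- for every $r>0$, the $r$-crowded parameters have measure at most $Mr$.

A piecewise $C^2$ curve with finitely many self-intersections belongs to such a class as soon as no two branches leave a point in the same direction. Corners and transversal crossings are thus allowed.

In this section and the next, we use the Gaussian noise of the simulations in [4]:
$$\xi\sim\mathcal N(0,\tau^2I_d),\qquad \frac{\ln^2n}{n}\le\tau\le\frac1{\ln^2n}, \tag{3}$$
where $\tau$ is unknown. To calibrate the penalty, let
$$\hat\tau^2=\min\{\Delta_n(f):\mathscr L(f)\le b\},$$
and let $\hat\sigma$ be the smallest number $2^j$, $j\in\mathbb Z$, that is at least $\hat\tau\ln n$ (take $\hat\sigma=1$ if $\hat\tau=0$). Let $\tilde f$ minimize $\operatorname{crit}_{\hat\sigma}$ over all polygonal lines. This estimate uses only $b$ and $d$.

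**Theorem 3.1.** *There exist $C$ and $n_0$, depending only on $b,d,K,M$, such that, for $n\ge n_0$, $(g,p)\in\mathcal G(K,M)$ and noise (3), with probability at least $1-1/n$,*
$$D_\tau(\tilde f,g)\le C\ln^3n\,\Big[\tau^3+\Big(\frac{\tau^2}{n}\Big)^{4/5}\Big].$$

This rate is optimal up to logarithmic factors, even if $\tau$ is known.

**Theorem 3.2.** *There exist $c>0$ and $n_0$, depending only on $K$, such that, for $n\ge n_0$ and noise (3), every curve-valued estimate $\hat f$ satisfies*
$$\sup_{(g,p)\in\mathcal G(K,M)}\mathbb P\Big\{D_\tau(\hat f,g)\ge c\Big[\frac{\tau^3}{\ln^6n}+\Big(\frac{\tau^2}{n}\Big)^{4/5}\Big]\Big\}\ge\frac14 .$$
*This remains true if the length term is removed from (2).*

The term $(\tau^2/n)^{4/5}$ is the rate for regression functions whose derivative has bounded variation (Mammen and van de Geer [21]). It dominates when $\tau\le n^{-4/7}$. In that range, not observing the $T_i$ costs at most logarithmic factors. Note also that the estimate adapts to the turn, although the turn is never penalized.

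## 4 Principal curves with a single constraint

One may ask whether it was necessary to select two parameters. The next result holds for all values of a single parameter at once, so it covers every selection rule, including one that knows $g$.

**Theorem 4.1.** *Let the noise be Gaussian with $\tau=n^{-a}$, where $1/2<a<5/6$.*

*(i) Let $g$ be a unit segment, let $p$ be uniform, and let $\eta>0$. With probability tending to $1$, for every $\ell$, every minimizer $f$ of $\Delta_n$ among curves of length at most $\ell$ satisfies*
$$D_\tau(f,g)\ge n^{-\eta}(\tau^2/n)^{3/4}.$$

*(ii) There exist $K_1$ and $c>0$, depending only on $d$, and pairs $(g_n,p_n)\in\mathcal G(K_1,0)$ with the following property. With probability tending to $1$, for every $k$ and every $\kappa$, every minimizer $f$ of $\Delta_n$ among polygonal lines with at most $k$ segments, or among curves of turn at most $\kappa$, satisfies*
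$$D_\tau(f,g_n)\ge c\tau^2.$$

For small $\eta$, both lower bounds exceed the rate of Theorem 3.1 by a power of $n$. Hence, at these noise levels and for $K\ge K_1$, the family indexed by $(k,\ell)$ contains a nearly minimax estimate over $\mathcal G(K,M)$, and none of the three one-parameter families does.

Part (i) also covers length-penalized curves, since each of them is a constrained minimizer for its own length. The exponents $3/4$ and $4/5$ mirror the gap between linear and nonlinear smoothers in regression (Donoho and Johnstone [7]).

## 5 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 5.1 A cone lemma

The following lemma is a form of the classical Lipschitz approximation by maximal functions.

**Lemma 5.1.** *Let $\gamma:[0,l]\to\mathbb R^d$ have unit speed, and let $e$ be a unit vector such that $I=[\langle\gamma(0),e\rangle,\langle\gamma(l),e\rangle]$ is nonempty. Put $\operatorname{Exc}(\gamma)=l-\langle\gamma(l)-\gamma(0),e\rangle$. For $x\in I$, let $s_x$ be the first time at which $\langle\gamma,e\rangle=x$, and write $\gamma(s_x)=xe+u(x)$. There is a function $\theta:I\to[0,2]$ with $\int_I\theta^2\le C\operatorname{Exc}(\gamma)$, where $C$ is absolute, such that*
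$$|\gamma(s_x+y)-\gamma(s_x)-ye|\le\theta(x)|y|\qquad\text{whenever }s_x+y\in[0,l], \tag{4}$$
$$d_\gamma(\gamma(s_x)+z)^2\ge(1-8\theta(x)^2)|z|^2-2\langle z,e\rangle^2\qquad\text{for all }z\in\mathbb R^d. \tag{5}$$

*Proof.* We have $\int_0^l|\gamma'-e|^2=2\operatorname{Exc}(\gamma)$. Let $\theta(x)$ be the uncentered Hardy–Littlewood maximal function of $|\gamma'-e|$ at $s_x$. Then (4) holds. The map $x\mapsto s_x$ has a $1$-Lipschitz left inverse, so the image of Lebesgue measure under it is dominated by Lebesgue measure. The bound on $\int\theta^2$ follows from the $L^2$ maximal inequality [23, Chapter I].

For (5), we may assume that $8\theta(x)^2<1$. By (4), each point of $\gamma$ lies on a line through $\gamma(s_x)$ with a unit direction $e'$ such that $|e'-e|\le2\theta(x)$. The squared distance from $\gamma(s_x)+z$ to this line is $|z|^2-\langle z,e'\rangle^2$, and $\langle z,e'\rangle^2\le2\langle z,e\rangle^2+8\theta(x)^2|z|^2$. ∎

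### 5.2 Proof of Proposition 2.1

Let $R\ge128$, to be fixed at the end. Until then, all constants are absolute, and in particular independent of $R$. Write
$$r=R\sigma,\quad h=r/16,\quad\rho=\rho_f,\quad\alpha=\alpha_r,\quad U=\int_g\rho,\quad S=\int_f(d_g\wedge r)^2 .$$
Since $L\ge8r$, we have $A\ge8r$.

Let $B_t$ be the open ball with center $g(t)$ and radius $r$, and let $m(t)$ be the length of $f$ in $B_t$, with multiplicity. Let $G$ be the set of $t$ such that $\alpha(t)\le1/28$ and $B_t$ contains no endpoint of $f$. The non-crowded $t$ for which $B_t$ contains a given point form a set of diameter at most $4r$. Therefore
$$|[0,L]\setminus G|\le28A+8r\le29A. \tag{6}$$

**Control of the local lengths.** On $G$, put $w=1-14\alpha\in[1/2,1]$. For $z\in\mathbb R^d$, let $J_z=\{t\in G:z\in B_t\}$. We claim that
$$\int_{J_z}w(t)\,dt\le 2r-\frac{(d_g(z)\wedge r)^2}{2r}=:\Phi(z). \tag{7}$$
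Note that $\Phi\ge3r/2$. We may assume that $J_z$ has positive measure, so that $d_g(z)<r$.

Let $s_1=\inf J_z$, $s_2=\sup J_z$ and $l=s_2-s_1\le4r$. Let $l'\le2r$ be the length of the chord from $g(s_1)$ to $g(s_2)$, and let $z'$ be its midpoint. For any $t\in J_z$, we have $[s_1,s_2]\subset[t-4r,t+4r]$, so the triangle inequality gives $l-l'\le8r\alpha(t)$. By the parallelogram law,
$$\Big|g\Big(\frac{s_1+s_2}2\Big)-z'\Big|^2\le\frac{l^2-l'^2}4\le12r^2\alpha(t),\qquad|z-z'|^2\le r^2-\frac{l'^2}4.$$
Thus $d_g(z)^2\le2|z-z'|^2+24r^2\alpha(t)$ and $l'\le2r-|z-z'|^2/r$. It follows that
$$l\le\Phi(z)+20r\alpha(t)\le\Phi(z)(1+14\alpha(t)).$$
Hence $w(t)\le\Phi(z)/l$ for every $t\in J_z$, which proves (7).

Integrate (7) along $f$. Since $\int_Gw\ge L-43A$ by (6), we get
$$\int_Gw(t)(m(t)-2r)\,dt\le2r(\mathscr L(f)-L)+86rA-\frac S{2r}. \tag{8}$$

**Structure of $f$ in one ball.** Fix $t\in G$. Take $g(t)$ as the origin, and let $e$ be the direction of $g(t+4r)-g(t-4r)$. Put $\zeta(s)=g(s)-(s-t)e$. Then
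$$\int_{t-4r}^{t+4r}|g'-e|^2=16r\alpha(t),\qquad|\zeta(s)|^2\le16r^2\alpha(t)\quad\text{for }|s-t|\le r. \tag{9}$$
With $C_0=2^{16}$, define
$$q(t)=\frac1{r^2}\int_{t-r}^{t+r}\rho(g(s))\,ds+r\alpha(t),\qquad E(t)=m(t)-2r+C_0q(t).$$
We show that at least one of the following holds:

(a) $E(t)\ge r/8$;

(b) a suitably oriented subarc $\gamma$ of $f$ contains every point of $f$ in $B(0,r/8)$, satisfies $\operatorname{Exc}(\gamma)\le E(t)$, and has $I\supset[-r/8,r/8]$.

By (9), $\rho(xe)\le2\rho(g(t+x))+32r^2\alpha(t)$ for $|x|\le r$. By averaging, there are $x_\pm$ with $\pm x_\pm\in[r/4,3r/8]$ and
$$\rho(x_+e)+\rho(x_-e)\le64rq(t).$$
If one of these two values equals $h^2$, then $q(t)\ge2^{-14}r$ and (a) holds.

Otherwise, let $z_\pm$ be points of $f$ nearest to $x_\pm e$. They satisfy $3r/16<\pm\langle z_\pm,e\rangle\le|z_\pm|<7r/16$, and therefore
$$|z_+|+|z_-|-\langle z_+-z_-,e\rangle\le\frac3r\big(\rho(x_+e)+\rho(x_-e)\big)\le192\,q(t).$$
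Let $\gamma$ be a subarc of $f$ joining $z_-$ to $z_+$. Since the endpoints of $f$ lie outside $B_t$, the two remaining pieces of $f$ contribute at least $r-|z_-|$ and $r-|z_+|$ to $m(t)$. If $\gamma$ leaves $B_t$, it contributes as much again, so $m(t)\ge9r/4$ and (a) holds. If $\gamma$ stays in $B_t$, then
$$m(t)\ge2r-|z_+|-|z_-|+\mathscr L(\gamma)\ge2r+\operatorname{Exc}(\gamma)-192\,q(t),$$
so $E(t)\ge\operatorname{Exc}(\gamma)$. Finally, if the remaining piece attached at $z_\pm$ enters $B(0,r/8)$, it contributes at least $(|z_\pm|-r/8)+7r/8\ge r-|z_\pm|+r/8$, and (a) holds. If neither piece does, (b) holds.

In case (b), take $u$ and $\theta$ from Lemma 5.1. Otherwise, put $\theta\equiv1$. In both cases,
$$E(t)\ge0,\qquad\int_{-r/8}^{r/8}\theta^2\le CE(t). \tag{10}$$

**Control of the gain on the noise.** Keep $t\in G$, and let $s\in I_t=[t-r/32,t+r/32]$. Decompose $\xi=\xi_1e+\xi_\perp$ with $\xi_\perp\perp e$, and put
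$$x=s-t+\xi_1,\qquad\delta^2=\rho(g(s)),\qquad Z'=\rho(g(s)+\xi)-|\xi_\perp|^2,\qquad\beta=\sigma^2\theta(x)^2+r^2\alpha(t).$$
We claim that there is a vector $v$, depending on $\xi$ only through $\xi_1$, such that
$$\frac{\delta^2}2-C\beta\le Z'-2\langle\xi_\perp,v\rangle\le2\delta^2+C\beta,\qquad|v|^2\le2\delta^2+C\beta. \tag{11}$$

If $\delta>4\sigma$, take $v=0$. Since $\sqrt\rho$ is $1$-Lipschitz, $\delta^2/2\le Z'\le2\delta^2$.

If $\delta\le4\sigma$ and $\theta(x)>1/4$, again take $v=0$. Both $|Z'|$ and $\delta^2$ are at most $25\sigma^2\le400\beta$.

Suppose now that $\delta\le4\sigma$ and $\theta=\theta(x)\le1/4$, so that (b) holds. The distances from $g(s)$ and $g(s)+\xi$ to $f$ are at most $5\sigma<h$. They are attained in $B(0,r/8)$, hence on $\gamma$. Write $\zeta=\zeta(s)$ and take $v=\zeta-u(x)$. Then $\langle v,e\rangle=\langle\zeta,e\rangle$, and (4) gives
$$\big|g(s)-\gamma(s_x+y)-v+(\xi_1+y)e\big|\le\theta|y|.$$
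The choice $y=-\xi_1$ is admissible because $|x|+\sigma\le r/8$. It gives $\delta\le|v|+\theta\sigma$.

Next, choose $y$ so that $\gamma(s_x+y)$ is nearest to $g(s)$. The component along $e$ gives $|y|\le\frac43(5\sigma+|\zeta|)$. The normal component then gives $|v|\le\delta+\theta|y|+|\zeta|$. Thus
$$\big||v|-\delta\big|\le7\theta\sigma+2|\zeta|\le C\sqrt\beta .$$
Moreover, $g(s)+\xi=\gamma(s_x)+v+\xi_\perp$ and $|v+\xi_\perp|\le7\sigma+2|\zeta|$. By (5),
$$|v+\xi_\perp|^2-C\beta\le\rho(g(s)+\xi)\le|v+\xi_\perp|^2 .$$
The last two displays prove (11).

By invariance of the noise, $\mathbb E\langle\xi_\perp,v\rangle=0$ and $\mathbb E|\xi_\perp|^2=\mathbb E[W\mid T=s]$. Also, given $T=s$, we have $|Z_f-Z'|\le2\sigma^2|g'(s)-e|$.

For almost every $s\in[0,L]$, let $\omega(s)$ be the least nonnegative number such that
$$\tfrac12\rho(g(s))-\omega(s)\le\mathbb E[Z_f\mid T=s]\le2\rho(g(s))+\omega(s),\qquad \mathbb E[Z_f^2\mid T=s]\le r^2\big(\rho(g(s))+\omega(s)\big). \tag{12}$$
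Since $|Z_f|\le h^2$, we always have $\omega\le r^2$. For $t\in G$ and $s\in I_t$, we use (11) together with $\delta\le r/16$, $\sigma\le r/128$ and $\beta\le r^2$. This gives
$$\omega(s)\le C\,\mathbb E\beta+C\sigma^2|g'(s)-e|^2.$$
Integrating in $s$ for fixed $\xi_1$, and using (9) and (10), we obtain
$$\int_{I_t}\omega\le C\big(\sigma^2E(t)+r^3\alpha(t)\big),\qquad t\in G. \tag{13}$$

**Summation.** Let
$$\Xi=\mathscr L(f)-L+C_0\big(U/r^2+A\big).$$
We have $\int_Gq\le2U/r+rA$, $E\ge0$ and $w\ge1/2$. So (8) yields
$$\int_GE+\frac Sr\le4r\,\Xi. \tag{14}$$
In particular, $\Xi\ge0$. Each $s\in[0,L]$ belongs to $I_t$ for a set of $t\in[0,L]$ of measure at least $r/32$. Combining (13) and (14) on $G$ with (6) and $\omega\le r^2$ off $G$, we find an absolute constant $C_1$ such that
$$\int_0^L\omega\le C_1(\sigma^2\Xi+r^2A).$$
Integration of (12) against $p$ now gives
$$\mathbb EZ_f+c_1\sigma^2(\mathscr L(f)-L)\ge\Big(\frac1{2b}-\frac{c_1C_0}{R^2}\Big)U+(c_1-bC_1)\sigma^2\Xi-(bC_1R^2+c_1C_0)\sigma^2A.$$
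Choose $c_1=bC_1+1$, and then $R\ge128$ with $R^2\ge4bc_1C_0$. From here on, constants depend on $b$.

The right-hand side is at least $U/(4b)+\sigma^2\Xi-C\sigma^2A$. By (12) again, the left-hand side and $\sigma^{-2}\mathbb EZ_f^2$ are at most $C(U+\sigma^2\Xi+\sigma^2A)$. Finally, (14) gives $S\le4r^2\Xi$. With the definition of $\Xi$, this shows that $U+\sigma^2\Xi+\sigma^2A$ and $D'(f)+\sigma^2A$ are within constant factors of each other. ∎

### 5.3 Proof of Theorem 2.1

Let $P_n$ denote the empirical mean. Put $h=R\sigma/16$, $A=A_g(R\sigma)$ and $N(f)=P_n(d_f^2-h^2)_+$. With $k=k(f)$,
$$\operatorname{crit}_\sigma(f)-B_n=P_nZ_f+c_1\sigma^2(\mathscr L(f)-L)+N(f)+c_2\sigma^2\frac{k\ln n}n. \tag{15}$$

**Control of $P_nZ_f$.** The variable $Z_f$ depends only on the intersection of $f$ with the closed ball of center $g(0)$ and radius $b+2$. This intersection is a union of at most $k$ segments. Moving their endpoints to a $(\sigma/n)$-net of the ball changes $Z_f$ by at most $C\sigma^2/n$, and leaves at most $n^{Ck}$ possibilities.

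Since $|Z_f|\le C\sigma^2$, we may apply Bernstein's inequality, with a union bound over these possibilities and over $k$. With probability at least $1-n^{-2}/2$, for all polygonal lines $f$,
$$|P_nZ_f-\mathbb EZ_f|\le C\sqrt{\mathbb EZ_f^2\,\frac{k\ln n}n}+C\sigma^2\frac{k\ln n}n .$$
By Proposition 2.1, for any fixed $\varepsilon>0$ this is at most
$$\varepsilon\big(D'(f)+\sigma^2A\big)+C_\varepsilon\sigma^2\frac{k\ln n}n. \tag{16}$$

**Control of $N(f)$.** Divide $[0,L]$ into equal intervals of length between $\sigma/2$ and $\sigma$. Since $\sigma\ge C\ln n/n$, with probability at least $1-n^{-2}/2$ each of them contains between $n\sigma/(4b)$ and $2bn\sigma$ of the $T_i$.

If $s$ and $T_i$ lie in the same interval, then $|d_f(X_i)-d_f(g(s))|\le2\sigma\le h/4$. Hence $d_f(X_i)>h$ implies $d_f(X_i)\le2d_f(g(s))$. Likewise, $d_f(g(s))>2h$ implies $d_f(X_i)^2-h^2\ge d_f(g(s))^2/2$. Therefore
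$$N(f)\le C\int_gd_f^2,\qquad\int_gd_f^2\le4\int_g\rho_f+CN(f).$$
So $D'(f)+N(f)$ and $D_\sigma(f,g)$ are within constant factors of each other.

To conclude, insert Proposition 2.1 and (16) in (15), with $\varepsilon$ small and $c_2=C_\varepsilon+1$. ∎

### 5.4 Proof of Corollary 2.1

Let $f_0$ interpolate $g$ linearly along a subdivision of mesh at most $l_0$. Consider an interval of the subdivision, of length $l$ and with chord $l'$. On it, the Cauchy–Schwarz inequality gives
$$|g-f_0|^2\le l\int|g'-f_0'|^2=l^2-l'^2\le2l(l-l').$$
Since $|f_0'|\le1$, summation yields
$$D_\sigma(f_0,g)\le(4l_0^2+\sigma^2)\big(L-\mathscr L(f_0)\big). \tag{17}$$
With $\lceil L/\sigma_n\rceil$ equal intervals, we have $\mathscr L(f_0)\to L$, and so $\mathcal E(f_0)=o(\sigma_n^2)$. By Theorem 2.2 and dominated convergence, it remains to show that $\alpha_r(t)\to0$ as $r\to0$, for almost every $t$.

At almost every $t$, the curve is differentiable with $|g'(t)|=1$, so the ratio of chord to arc tends to $1$. The assumption $\mathcal H^1(\operatorname{Im}g)=L$ implies that $g$ maps Lebesgue measure to the restriction of $\mathcal H^1$ to $\operatorname{Im}g$. By the density theorem for rectifiable curves [9, Chapter 3],
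$$\frac{|\{s:|g(s)-g(t)|\le3r\}|}{6r}\to1\quad\text{for almost every }t.$$
If $t\in[4r,L-4r]$ is $r$-crowded, this set contains $[t-3r,t+3r]$ and a disjoint interval of length $r$. The ratio is then at least $7/6$. So almost every $t$ is non-crowded for all small $r$. ∎

### 5.5 Proof of Theorem 3.1

We use two standard facts about the turn [2]. A curve of turn at most $K$ can be cut into at most $j$ arcs of turn at most $K/j$. On an arc of turn $\kappa$, any two unit tangents make an angle at most $\kappa$; in particular, the ratio of chord to length is at least $1-\kappa^2/2$.

**Lemma 5.2.** *Let $\Lambda\ge1$. Assume (3), and that $\mathbb P\{g(T)\in B\}\le\Lambda r$ for every ball $B$ of any radius $r$. There exist $c_0>0$ and $n_0$, depending only on $\Lambda$ and $d$, such that, for $n\ge n_0$, with probability at least $1-n^{-2}$, every curve of length at most $\Lambda$ satisfies $\Delta_n(f)\ge c_0^2\tau^2$.*

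*Proof.* Summing over dyadic annuli shows that the density of $X$ is at most $C\Lambda\tau^{1-d}$. Fix $\varepsilon\in(0,1)$, and tile $\mathbb R^d$ by cubes of side $\varepsilon\tau$. Each cube has probability at most $q=C\Lambda\varepsilon^d\tau$. For each $i$, apply Chernoff's bound to the number of other observations in the cube of $X_i$. With probability at least $1-ne^{-nq/3}$, no cube contains more than $2nq+1$ observations.

The $\varepsilon\tau$-neighborhood of a curve of length at most $\Lambda$ meets at most $C\Lambda/(\varepsilon\tau)$ cubes. For large $n$, it thus contains at most $C\Lambda^2\varepsilon^{d-1}n$ observations. For small $\varepsilon$ this is at most $n/2$, and then $\Delta_n(f)\ge\varepsilon^2\tau^2/2$. ∎

**Control of $\hat\sigma$.** Cut $g$ into at most $K+1$ arcs of turn at most $1$. Each has length at most $2r/\cos1\le4r$ in a ball of radius $r$. So Lemma 5.2 applies with $\Lambda=4b(K+1)$. Also, $\hat\tau^2\le\Delta_n(g)\le P_n|\xi|^2$. Hence, with probability at least $1-2n^{-2}$,
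$$c_0\tau\ln n\le\hat\sigma\le C\tau\ln n.$$
This range contains a bounded number of powers of $2$.

For large $n$, the event $\{\max_i|\xi_i|\le c_0\tau\ln n\}$ has probability at least $1-n^{-2}$. Conditionally on it, the observations follow model (1) with bounded noise. We apply Theorem 2.2 to each power of $2$ in the range. Its conclusion then holds for $\sigma=\hat\sigma$ with probability at least $1-Cn^{-2}$.

**Control of the oracle.** If $t\in[4r,L-4r]$ is not $r$-crowded, then $\alpha_r(t)$ is at most the turn of $g$ on $[t-4r,t+4r]$. By Fubini's theorem,
$$A_g(r)\le(8+M+8K)r.$$
Next, cut $g$ into at most $2j$ arcs, each of length at most $L/j$ and turn at most $K/j$. By (17), the corresponding polygonal line satisfies
$$D_\sigma(f_0,g)\le C(j^{-4}+\sigma^2j^{-2})\le C(j^{-4}+\sigma^4).$$
With $\sigma=\hat\sigma$ and $j=\lceil(\sigma^2\ln n/n)^{-1/5}\rceil$, we obtain
$$D_\tau(\tilde f,g)\le D_\sigma(\tilde f,g)\le C\big[\sigma^3+(\sigma^2\ln n/n)^{4/5}\big].$$
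The theorem follows from $\hat\sigma\le C\tau\ln n$. ∎

### 5.6 Proof of Theorem 3.2

Graphs are placed in the plane of the first two coordinates. The graph of a $1$-Lipschitz function has no crowded parameter. Let $\varphi(x)=\min(x,1-x)_+$, and let $D^\circ$ be the loss $D_\tau$ without its length term.

**Separation.** Let $g$ be the graph of a $1$-Lipschitz function on an interval of length at least $1$. Suppose that a subset of $g$ of length $l\le1$ is at distance at least $\delta$ from another curve $\bar g$, where $\delta\le\tau$. We claim that every curve $f$ satisfies
$$D^\circ(f,g)+D^\circ(f,\bar g)\ge c\,l\delta^2. \tag{18}$$
This is clear if $f$ has diameter at most $\delta$, or if half of the subset is farther than $\delta/4$ from $f$. Otherwise, the subset contains at least $l/(6\delta)$ points that are $\delta$-separated and within $\delta/4$ of $f$. The open balls of radius $\delta/2$ around them are disjoint. Each contains a length at least $\delta/4$ of $f$, at distance at least $\delta/2$ from $\bar g$. This proves (18), and reduces the lower bounds to testing problems.

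**The term $(\tau^2/n)^{4/5}$.** Let $m=\lceil(n/\tau^2)^{1/5}\rceil$ and $\delta=\varepsilon/m^2$, with $\varepsilon\le\min(1,K/4)$. By (3), $\delta\le\tau$. For $\omega\in\{0,1\}^m$, let $g_\omega$ be the graph over $[0,1]$ of
$$x\mapsto\delta\sum_{j=1}^m\omega_j\varphi(mx-j+1),$$
sampled with a uniform abscissa. Its turn is at most $4\delta m^2\le K$, and the sampling density lies in $[1/\sqrt2,1]$.

Revealing the abscissae can only increase the Kullback–Leibler divergence. The divergence between two of the sample laws is therefore at most $n\delta^2/\tau^2\le\varepsilon^2m$. By the Varshamov–Gilbert bound, there are at least $2^{m/8}$ vectors $\omega$ at mutual Hamming distance at least $m/8$. Two of the corresponding graphs are at distance at least $\delta/6$ along a length $1/16$. For small $\varepsilon$, (18) and Fano's inequality [24, Chapter 2] show that, for one of these $\omega$, $D^\circ(\hat f,g_\omega)\ge c\delta^2$ with probability at least $1/4$.

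**The term $\tau^3/\ln^6n$.** We hide a displacement of an endpoint by matching moments; see Goldenshluger and Tsybakov [14] for the endpoint problem on the line. Let $J=\lceil\ln n\rceil$ and $\delta=\tau/(15J^2)$. Let $Q_j$ be the orthonormal Legendre polynomials on $[0,\tau]$, and put
$$Q=\sum_{j<J}Q_j\int_{-\delta}^0Q_j .$$
Then $\int_0^\tau x^jQ(x)\,dx=\int_{-\delta}^0x^j\,dx$ for $j<J$.

The standard Legendre polynomial of degree $j$ is bounded in absolute value by $1$ on $[-1,1]$, and by $e^{j\sqrt{2y}}$ at $\pm(1+y)$ for $y\ge0$. Hence $|Q|\le e^2\delta J^2/\tau\le1/2$ on $[0,\tau]$.

Compare the segment $[0,1]$, sampled uniformly, with the segment $[-\delta,1]$, sampled with density $1-Q\mathbf 1_{[0,\tau]}$. Both pairs belong to $\mathcal G(K,M)$. The difference of the two densities is supported in $[-\tau,\tau]$, has $L^1$ norm at most $1$, and has vanishing moments of order less than $J$.

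The $J$th derivative of the $\mathcal N(0,\tau^2)$ density has $L^1$ norm at most $\tau^{-J}\sqrt{J!}$. By Taylor's formula, the two densities of $X$ are at $L^1$ distance at most $1/\sqrt{J!}=o(1/n)$. So the total variation distance between the sample laws tends to $0$. By (18), applied to the subset $[-\delta,-\delta/2]$, one of the two hypotheses gives $D^\circ\ge c\delta^3$ with probability at least $1/4$.

The larger of the two lower bounds is at least half of their sum. ∎

### 5.7 Proof of Theorem 4.1 (i)

Let $g=[0,1]\times\{0\}$ and $X_i=(x_i,y_i)\in\mathbb R\times\mathbb R^{d-1}$. The $y_i$ are Gaussian and independent of the $x_i$. Write $u\ll v$ if $u\le n^{-c}v$ for some $c>0$ and all large $n$. Put
$$\nu=\tau^2/n,\qquad\varepsilon=n^{-\eta}\nu^{3/4},\qquad\lambda=n^{-\eta/6}\nu^{1/4},\qquad\sigma=\tau\ln n.$$
It suffices to treat small $\eta$. Since $1/2<a<5/6$, we then have
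$$\sigma\ll\varepsilon^{1/3}\ll\lambda\ll\nu^{1/4},\qquad n^{-2}\ll\varepsilon.$$
The events used below, starting with $\max_i|\xi_i|\le\sigma$, have probability tending to $1$ and do not depend on $f$ or $\ell$.

Suppose that a minimizer $f$ satisfies $D_\tau(f,g)\le\varepsilon$. Since $d_f$ is $1$-Lipschitz, every point of $g$ is within $C\varepsilon^{1/3}$ of $f$. Define
$$E=\mathscr L(f)-1+2\lambda,\qquad\Gamma=\nu^{2/3}E^{1/3}.$$
Then $\lambda\le E\le\varepsilon/\tau^2+2\lambda\ll1$. It follows that
$$\varepsilon\ll\lambda^3\ll\Gamma,\qquad\sigma^2E\ll\Gamma. \tag{19}$$
We derive incompatible upper and lower bounds on $\Delta_n(f)$.

**Upper bound.** Let $m=\lfloor(E/\nu)^{1/3}\rfloor$, so that $1\ll m\ll n$. For $1\le j\le m$, put
$$\varphi_j(x)=\varphi\big(2m(x-\tfrac14)-j+1\big),\qquad N_j=\frac1n\sum_i\varphi_j(x_i)y_{i,1}.$$
The $\varphi_j$ have non-overlapping supports in $[1/4,3/4]$. Given the $x_i$, the $N_j$ are independent centered Gaussian variables. By Chernoff's bound, their variances are all at least $c\nu/m$ with probability $1-O(me^{-cn/m})$. Then $\sum_j|N_j|\ge c_3\sqrt{\nu m}$, for a constant $c_3\in(0,1]$, except with conditional probability $e^{-cm}$. A union bound makes this valid for all possible values of $m$.

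Let $\delta=c_3\sqrt{\nu m}$, and consider the graph of $\delta\sum_j\operatorname{sign}(N_j)\varphi_j$ over $[\lambda,1-\lambda]$. Its length is at most $1-2\lambda+\delta^2m^2\le\mathscr L(f)$, so it is an admissible competitor. We bound distances to this graph by vertical distances, except for the at most $Cn\lambda$ observations with $x_i\notin[\lambda,1-\lambda]$, which we assign to its endpoints. By minimality and (19),
$$\Delta_n(f)\le P_n|y|^2-2\delta\sum_j|N_j|+\delta^2+C\lambda^3\le P_n|y|^2-c\Gamma. \tag{20}$$

**Lower bound.** The curve $f$ passes within $C\varepsilon^{1/3}$ of both ends of $g$, and the rest of $f$, outside an arc joining these two passages, has length at most $E$. So the endpoints of $f$ are within $2E$ of those of $g$. Apply Lemma 5.1 to $f$, suitably oriented, with $e$ the first basis vector. We have $\operatorname{Exc}(f)\le5E$ and $I\supset[2E,1-2E]$.

On $[2E,1-2E]$, let $\bar u$ be the projection of $u$ onto the centered ball of radius $\sigma$. On the rest of $[-\sigma,1+\sigma]$, put $\bar u=0$ and $\theta=1$. With $\operatorname{TV}$ denoting total variation,
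$$\int\theta^2\le CE,\qquad\int|\bar u|^2\le\int_f(d_g\wedge\sigma)^2\le\varepsilon\ln^2n,\qquad\operatorname{TV}(\bar u)\le\int|f'-e|+2\sigma\le C\sqrt E .$$

Divide $[-\sigma,1+\sigma]$ into equal cells of length $w\in[\ln^2n/n,\,2\ln^2n/n]$. With probability tending to $1$, each cell contains at most $2nw$ of the $x_i$. For every $x$ in the cell of $x_i$,
$$d_f(X_i)^2\ge|y_i|^2-2\langle y_i,\bar u(x)\rangle-32\sigma^2\theta(x)^2-2w^2 .$$
Indeed, the right-hand side is negative if $8\theta(x)^2\ge1$. Otherwise, the inequality follows from (5), since $|y_i-\bar u(x)|\le|y_i-u(x)|\wedge2\sigma$.

Let $N(x)$ be $(nw)^{-1}$ times the sum of the $y_i$ such that $x_i$ lies in the cell of $x$. Averaging over $x$ and $i$ gives
$$\Delta_n(f)\ge P_n|y|^2-2\int\langle N,\bar u\rangle-C\sigma^2E-2w^2. \tag{21}$$

A Gaussian union bound gives $|\int_JN|\le C\sqrt{\nu|J|\ln n}$ for all intervals $J$ that are unions of cells. Since $N$ is constant on cells, the bound extends to all intervals. Now divide $[-\sigma,1+\sigma]$ into equal intervals $J$ of length between $H/2$ and $H$, where $H=\sqrt{\varepsilon/E}$. Integration by parts gives
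$$\Big|\int_J\langle N,\bar u\rangle\Big|\le C\sqrt{\nu H\ln n}\,\Big(\frac1H\int_J|\bar u|+\operatorname{TV}_J(\bar u)\Big).$$
Summing over $J$, we obtain
$$\Big|\int\langle N,\bar u\rangle\Big|\le C(\ln n)^{3/2}\nu^{1/2}(\varepsilon E)^{1/4}=C(\ln n)^{3/2}\varepsilon^{1/4}\Gamma^{3/4}\ll\Gamma .$$
By (19) and (21), $\Delta_n(f)\ge P_n|y|^2-o(\Gamma)$. This contradicts (20). ∎

### 5.8 Proof of Theorem 4.1 (ii)

Let $m=\lfloor\sqrt{K_1/(4\tau)}\rfloor$, where $K_1$ is chosen below. Let $g=g_n$ be the graph of $x\mapsto\tau\operatorname{dist}(mx,\mathbb Z)$ over $[0,1]$, sampled uniformly. Its slopes $\pm\tau m$ tend to $0$, and its turn is at most $4\tau m^2\le K_1$. So the pair belongs to $\mathcal G(K_1,0)$ for large $n$. Lemma 5.2 applies with $\Lambda=4$, and its constant $c_0$ does not depend on $K_1$.

**Large values of the parameter.** Let $V\subset\mathbb R^{d-1}$ be a finite $(c_0/2)$-net of the centered ball of radius $R_0+1$, with $0\in V$. There is a polygonal line $f_1$ with at most $k_0=2|V|$ segments that contains all the segments $[-1,2]\times\{\tau v\}$, $v\in V$. With probability tending to $1$,
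$$\Delta_n(f_1)\le\frac{c_0^2\tau^2}4+P_n\big[(\tau+|\xi|)^2\mathbf 1_{\{|\xi|>R_0\tau\}}\big]<c_0^2\tau^2,$$
by the law of large numbers, if $R_0$ is large enough in terms of $d$.

If $k\ge k_0$, or if $\kappa\ge\pi k_0$, then $f_1$ is admissible for the corresponding problem. By Lemma 5.2, every minimizer then has length greater than $4$, so its loss is at least $2\tau^2$.

**Small values of the parameter.** In the remaining cases, the minimizer $f$ has turn at most $\pi k_0$. We may assume that $\mathscr L(f)\ge1/2$, since otherwise the loss is at least $\tau^2/2$.

Cut $f$ into at most $\lceil200\pi k_0/(\tau m)\rceil$ arcs of turn at most $\tau m/200$. Since $\tau m^2\ge K_1/8$ for large $n$, this number is at most $m/100$ if $K_1$ is large enough in terms of $d$. Hence $f$ contains at least $m/16-m/100\ge m/20$ non-overlapping subarcs of length $8/m$ and turn at most $\tau m/200$. Each of them, parameterized by arc length, stays within $\tau/25$ of a unit-speed segment.

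We check that any segment of length $8/m$ is at distance at least $\tau/12$ from $g$ along a length at least $1/(16m)$.

- If the first component of its direction is at most $1/2$ in absolute value, then only a length $O(\tau)=o(1/m)$ of it lies within $2\tau$ of the first axis.
- Otherwise, its abscissa covers an interval $[j/m,(j+1)/m]$, $j\in\mathbb Z$, on which its second coordinate is affine in the abscissa. An affine function differs from $\varphi$ by at least $1/8$ on a subset of $[0,1]$ of measure at least $1/16$. To see this, take second differences at $y$, $y+7/16$ and $y+7/8$, for $y\in[0,1/16]$. A vertical gap of $\tau/8$ from a $1$-Lipschitz graph gives a distance at least $\tau/12$.

Each of the subarcs is therefore at distance at least $\tau/25$ from $g$ along a length at least $1/(16m)$. Consequently,
$$D_\tau(f,g)\ge\int_f(d_g\wedge\tau)^2\ge\frac m{20}\cdot\frac1{16m}\cdot\Big(\frac\tau{25}\Big)^2=c\tau^2 .\qquad∎$$

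## References

[1] E. Aamari and C. Berenfeld. A theory of stratification learning. Preprint, 2024.

[2] A. D. Alexandrov and Y. G. Reshetnyak. *General Theory of Irregular Curves.* Kluwer, Dordrecht, 1989.

[3] A. Barron, L. Birgé, and P. Massart. Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, 113:301–413, 1999.

[4] G. Biau and A. Fischer. Parameter selection for principal curves. *IEEE Transactions on Information Theory*, 58:1924–1939, 2012.

[5] S. Delattre and A. Fischer. Estimation via length-constrained generalized empirical principal curves under small noise. arXiv:1911.06728, 2019.

[6] S. Delattre and A. Fischer. Convergence rates in curve estimation. Preprint.

[7] D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *The Annals of Statistics*, 26:879–921, 1998.

[8] T. Duchamp and W. Stuetzle. Extremal properties of principal curves in the plane. *The Annals of Statistics*, 24:1511–1520, 1996.

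[9] K. J. Falconer. *The Geometry of Fractal Sets.* Cambridge University Press, Cambridge, 1985.

[10] C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas, and H. Narayanan. Fitting a putative manifold to noisy data. In *Proceedings of the 31st Conference on Learning Theory*, pages 688–720, 2018.

[11] A. Fischer. Selecting the length of a principal curve within a Gaussian model. *Electronic Journal of Statistics*, 7:342–363, 2013.

[12] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. The geometry of nonparametric filament estimation. *Journal of the American Statistical Association*, 107:788–799, 2012.

[13] S. Gerber and R. Whitaker. Regularization-free principal curve estimation. *Journal of Machine Learning Research*, 14:1285–1302, 2013.

[14] A. Goldenshluger and A. Tsybakov. Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters*, 68:39–49, 2004.

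[15] T. Hastie and W. Stuetzle. Principal curves. *Journal of the American Statistical Association*, 84:502–516, 1989.

[16] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102:1–15, 1990.

[17] B. Kégl, A. Krzyżak, T. Linder, and K. Zeger. Learning and design of principal curves. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22:281–297, 2000.

[18] S. Kirov and D. Slepčev. Multiple penalized principal curves: analysis and computation. *Journal of Mathematical Imaging and Vision*, 59:234–256, 2017.

[19] R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.

[20] X. Y. Lu and D. Slepčev. Average-distance problem for parameterized curves. *ESAIM: Control, Optimisation and Calculus of Variations*, 22:404–416, 2016.

[21] E. Mammen and S. van de Geer. Locally adaptive regression splines. *The Annals of Statistics*, 25:387–413, 1997.

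[22] S. Sandilya and S. R. Kulkarni. Principal curves with bounded turn. *IEEE Transactions on Information Theory*, 48:2789–2793, 2002.

[23] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton, 1970.

[24] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, New York, 2009.
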